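# Knapsack/Partition Problems with Higher-Order Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An integer $b$, written in binary, is to be split into parts with sizes between $\ell$ and $u$. A part of size $j$ has an integer cost $c(j)$, supplied by an oracle. A cheapest partition can be found in polynomial time if the second difference of $c$ has constant sign. We ask which signs of the higher differences have the same effect, and we answer this for every fixed finite set of sign conditions, one per order. The problem is polynomial if the conditions include a sign for $\Delta^2c$, or $\Delta^4c\le 0$, or a sign for $\Delta^3c$ together with a sign for some even order. In every other case it is NP-hard or requires exponentially many evaluations of $c$. In particular, cubic costs are easy, whereas quartic costs are NP-hard even when every feasible partition has three parts. Polynomial costs of any degree are easy if they have at most one convex stretch.

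---

Let $1\le \ell\le u\le b$ be integers, and let $x_j$ count the parts of size $j$ in a partition of $b$. Orlin [15] studied the knapsack/partition problem

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{j=\ell}^u c(j)x_j\\
\text{subject to}\quad&\sum_{j=\ell}^u jx_j=b,\qquad\qquad\qquad (\mathrm P)\\
&x_j\ge0\ \text{ integer for } j=\ell,\dots,u.
\end{aligned}
$$

Extending Chand's work on lot sizing [3], he solved the convex case in $O(\log u)$ steps. He also gave algorithms for the concave case. A polynomial bound for that case follows from his interchange argument and Hartmann's algorithm [11], and we make no claim to it.

Write $\Delta c(j)=c(j+1)-c(j)$. Convexity and concavity are the two signs of $\Delta^2c$, and both make P easy. Does the same hold for $\Delta^3c$, for $\Delta^4c$, or for several orders together? We show that the answer is as follows.

| What is known about $c$ | Status of P |
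|---|---|
| a sign for $\Delta^2c$ | polynomial (known) |
| $\Delta^4c\le0$ | polynomial |
| signs for $\Delta^3c$ and for some even order | polynomial |
| signs for odd orders only | $\Omega(u)$ evaluations are needed |
| $\Delta^4c\ge0$ only | NP-hard, and $\Omega(\sqrt u)$ evaluations are needed |
| any other finite set of signs | NP-hard |

Thus the two signs of the second difference behave alike, but those of the fourth do not. Among single conditions, $\Delta^4c\le0$ is the only easy one besides convexity and concavity. The evaluation bounds are proved for deterministic algorithms.

For an example, suppose that an output $b$ is to be divided among identical plants, each with the textbook cubic cost curve. This cost is in general neither convex nor concave, but it satisfies $\Delta^4c\le0$. So does a cubic spline with any number of knots whose third derivative only jumps downward.

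Our main tool applies to every cost with a fixed number of convex and concave pieces. It confines the numbers of parts in the pieces to a list of polynomial length, without knowing the sizes of those parts. It also solves P for piecewise polynomial costs with a fixed number of pieces, provided that all pieces but one are concave or that all are cubic.

The closest earlier work is of three kinds. First, continuous allocation among identical S-shaped activities was studied by Ginsberg [9] and by Fravel, Hildebrand and Travis [8]. Lemma 1 below is a discrete form of the structure familiar from that setting, proved by the interchanges of [15]. Andersson and Ygge [1] use convex and concave pieces in integer allocation.

Second, high-multiplicity problems with convex costs are treated in much greater generality by Jansen, Ohnesorge and Schumacher [13]. Lemma 2 is a simple case of that theory.

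Third, there is polynomial integer programming in fixed dimension. Quadratic and cubic objectives over polytopes are tractable (Del Pia et al. [7] in the plane, Ari and Hildebrand in general; see [2] and [16, §1.2]). Quartic objectives are NP-hard (De Loera et al. [6]). These results do not settle P. On the one hand, $n$ parts of size $t$ and one remaining part cost $nc(t)+c(b-nt)$, which has degree six when $c$ is cubic. On the other hand, the hard quartics of [6] are not of the form $\sum_i c(s_i)$. We take our source problem from [6]. We take the use of dyadic windows from Hayes and Larman [12] and Cook et al. [4]; it is also central to [2].

Throughout, intervals consist of integers. The cost $c$ is integer-valued, and a bound $C\ge2$ on $|c|$ is given. *Polynomial time* means that the numbers of bit operations and of evaluations of $c$ are polynomial in $L=\log b+\log C$. A solution is reported by its nonzero $x_j$. A function has *constant sign* if it is everywhere $\ge0$ or everywhere $\le0$. We use four known facts.

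**(F1)** In fixed dimension, a linear function can be minimized over the integer points of a polytope in polynomial time, given a separation oracle and a bound on the encoding length of each defining inequality ([10, §6.7]; see also [5, Chapter 7]).

**(F2)** In fixed dimension, the vertices of the integer hull of a rational polytope given by inequalities can be listed in polynomial time [4, 11].

**(F3)** Given positive integers $\alpha,\beta,\gamma$, it is NP-complete to decide whether $x^2\equiv\alpha\pmod\beta$ has a solution with $1\le x\le\gamma$ [14].

**(F4)** In fixed dimension, a rational cubic can be minimized over the integer points of a rational polytope in polynomial time. This recent preprint result of Ari and Hildebrand is quoted from [16, §1.2]. It is used only in Corollary 2(ii).

## The Piecewise Case

A *layout* of $c$ with $k$ blocks is a sequence

$$\ell=p_1\le q_1<p_2\le q_2<\dots<p_k\le q_k=u$$

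such that $c$ is convex on each *block* $I_i=[p_i,q_i]$ and concave on each *bridge* $[q_i,p_{i+1}]$. A block may be a single point. A part is *exceptional* if its size lies in no block. In this section $k$ is fixed and a layout is given.

We may assume that the convexity and the concavity are strict. Indeed, let $\varphi(j)=(j-p_i)(j-q_i)$ on each block and $\varphi(j)=(j-q_i)(p_{i+1}-j)$ on each bridge. Then $|\varphi|\le u^2$, and a partition has at most $b$ parts. Hence every partition that is optimal for $(2bu^2+1)c+\varphi$ is optimal for $c$. Lemmas 1 to 4 assume that this replacement has been made.

**LEMMA 1.** *An optimal partition has at most one exceptional part, and two of its parts in the same block differ by at most 1. If it has an exceptional part, then its parts in any one block are equal.*

PROOF. Suppose that there are two exceptional parts $s$ and $s'$. We may replace them by $s+1,s'-1$ or by $s-1,s'+1$. The two changes in cost add up to $\Delta^2c(s-1)+\Delta^2c(s'-1)<0$, so one replacement is an improvement.

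If two parts in a block differ by 2 or more, moving one unit from the larger to the smaller is an improvement.

Finally, suppose that $s$ is exceptional and that one block contains parts $t$ and $t+1$. We may move a unit from $s$ to $t$, or from $t+1$ to $s$. The two changes add up to $\Delta^2c(s-1)<0$. □

**LEMMA 2.** *For $0\le b'\le b$, one can find in polynomial time a cheapest partition of $b'$ without exceptional parts, or determine that there is none.*

PROOF. Let $n_i$ be the number of parts in $I_i$, and let $B_i$ be their total size. Minimize $\sum_i z_i$ over the integers $n_i,B_i,z_i$ subject to

$$n_i\ge0,\qquad p_in_i\le B_i\le q_in_i,\qquad \sum_iB_i=b',\qquad z_i\le bC,$$

$$z_i\ge n_ic(j)+(B_i-jn_i)\Delta c(j)\qquad(p_i\le j<q_i).\tag{1}$$

If $p_i=q_i$, replace (1) by $z_i\ge n_ic(p_i)$.

If $n_i=0$, then (1) says that $z_i\ge0$. If $n_i>0$, convexity shows that the right side of (1) is largest at $j=\min(\lfloor B_i/n_i\rfloor,q_i-1)$. There it equals the cost of splitting $B_i$ into $n_i$ parts as evenly as possible, which is the cheapest way to split it. So the program is correct. The same choice of $j$ separates rational points, and (F1) applies in dimension $3k$. □

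It remains to handle an exceptional part of unknown size $s$. The other sizes depend on $s$ and may range over exponentially many values. The next lemma shows that a rough value of $s$ determines them to an accuracy inversely proportional to their multiplicities.

Put $\kappa=6k+2$. A *window* of a bridge $J$ is a pair $(m,h)$ such that

- $h\in\{1,2,4,\dots\}$ and $m$ is a multiple of $h$;
- $[m-(\kappa-1)h,\ m+(\kappa-1)h]\subseteq J$;
- $m$ is within $(2\kappa+1)h$ of an end of $J$.

There are $O(\log b)$ windows. The window *covers* $s$ if $|s-m|<h$. Every $s\in J$ whose distance $d$ from the nearer end of $J$ is at least $\kappa$ is covered: choose $h$ with $\kappa h\le d<2\kappa h$, and let $m=h\lfloor s/h\rfloor$.

For a window $(m,h)$, put

$$\lambda=\frac{c(m+h)-c(m-h)}{2h},$$

and let $\tau_i$ minimize $c(j)-\lambda j$ on $I_i$. We can find $\tau_i$ by binary search.

**LEMMA 3.** *Suppose that an optimal partition consists of $n_i$ parts of size $t_i\in I_i$ for $i=1,\dots,k$, and one exceptional part $s$ covered by the window $(m,h)$. Then $n_i|t_i-\tau_i|<2h$ for every $i$.*

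PROOF. Suppose that $n_i(t_i-\tau_i)\ge2h$. Move $2h$ units from the parts in $I_i$ to the exceptional part, letting none of them fall below $\tau_i$. Since $\Delta c(j)\ge\lambda$ for $\tau_i\le j<q_i$, this saves at least $2h\lambda$ in the block. The size $s+2h$ is still in the bridge. As $s>m-h$, strict concavity gives

$$c(s+2h)-c(s)<c(m+h)-c(m-h)=2h\lambda .$$

The total cost has decreased, a contradiction.

If $n_i(\tau_i-t_i)\ge2h$, move $2h$ units in the opposite direction, letting no part of the block exceed $\tau_i$. This costs at most $2h\lambda$ in the block. Since $s<m+h$, it saves $c(s)-c(s-2h)>2h\lambda$ in the bridge. □

For a window $(m,h)$ and a vector $N=(N_1,\dots,N_k)$ of powers of two, each at most $2b$, define

$$Q(m,h,N)=\Big\{v\in\mathbb R^k:\ 0\le v_i\le N_i\ \text{ for all } i,\quad \Big|b-\sum_i\tau_iv_i-m\Big|\le(2k+1)h\Big\}.$$

This polytope does not involve the unknown sizes $t_i$. For a nonnegative integer vector $v$ and a bridge $J$, we also define the problem with fixed multiplicities

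$$
\begin{aligned}
\text{Minimize}\quad&\sum_i v_ic(t_i)+c(s)\\
\text{subject to}\quad&\sum_iv_it_i+s=b,\qquad\qquad \mathrm P(v,J)\\
&t_i\in I_i,\quad s\in J.
\end{aligned}
$$

Each feasible solution of $\mathrm P(v,J)$ is a feasible partition for P.

**LEMMA 4.** *Under the hypothesis of Lemma 3, let $J$ be the bridge containing $s$. For some $N$ and some vertex $v$ of the integer hull of $Q(m,h,N)$, a feasible solution of $\mathrm P(v,J)$ is optimal for P.*

PROOF. If $n_i=0$, take $t_i=\tau_i$ and $N_i=1$. Otherwise let $N_i$ be the power of two with $n_i\le N_i<2n_i$. By Lemma 3, $N_i|t_i-\tau_i|<4h$ for all $i$. Write $Q=Q(m,h,N)$.

We have $b-\sum\tau_in_i=s+\sum n_i(t_i-\tau_i)$, which is within $(2k+1)h$ of $m$. Hence $n\in Q$. Moreover, every $v\in Q$ satisfies

$$\Big|b-\sum_it_iv_i-m\Big|\le(2k+1)h+4kh=(\kappa-1)h .$$

So $b-\sum t_iv_i$ stays between the ends of $J$ throughout $Q$. Extend $c$ linearly between consecutive integers. With the sizes $t_i$ held fixed, the function

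$$f(v)=\sum_ic(t_i)v_i+c\Big(b-\sum_it_iv_i\Big)$$

is then concave on $Q$. Some vertex $v$ of the integer hull therefore has $f(v)\le f(n)$. But $f(v)$ is the cost of a feasible solution of $\mathrm P(v,J)$, and $f(n)$ is the optimal value of P. □

These lemmas give the following reduction.

**THEOREM 1.** *Fix $k$. Given a layout of $c$ with $k$ blocks, one can compute in polynomial time at most one partition $\pi$ and a list of pairs $(v,J)$, each $J$ a bridge with an interior point, with the following property. If P is feasible, then either $\pi$ is optimal, or an optimal solution of some listed $\mathrm P(v,J)$ is optimal for P.*

PROOF. Make $c$ strict as above. Apply Lemma 2 to $b$. Apply it also to $b-s$, adding a part $s$ to the result, for each of the $O(1)$ exceptional sizes $s$ at distance less than $\kappa$ from an end of their bridge. Let $\pi$ be the best partition obtained, if there is one.

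For each bridge $J$, each window $(m,h)$ of $J$ and each $N$, list $(v,J)$ for all vertices $v$ of the integer hull of $Q(m,h,N)$. There are $O(\log^{k+1}b)$ such polytopes, so this takes polynomial time by (F2).

If $\pi$ is not optimal, then by Lemma 1 an optimal partition satisfies the hypothesis of Lemma 3 for some window. Lemma 4 now gives an optimal partition that is feasible for a listed problem. That partition is also optimal for the original cost. □

## The Case of One Convex Stretch

We say that $c$ has *at most one convex stretch* if there are no $j_1<j_2<j_3$ with $\Delta^2c(j_1)>0$, $\Delta^2c(j_2)<0$ and $\Delta^2c(j_3)>0$. For such a cost, $\mathrm P(v,J)$ will have only one free variable. The next two lemmas show when we can optimize over it.

**LEMMA 5.** *Let $g$ be an integer-valued function on an interval, and suppose that $\Delta^rg$ has constant sign, where $r\ge1$. For each $i\le r$, the domain of $\Delta^ig$ can be divided into at most $r-i+1$ intervals on each of which $\Delta^ig$ has constant sign. These intervals, and a minimizer of $g$, can be found in time polynomial in $r$ and in the encoding lengths of the arguments and values of $g$.*

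PROOF. We use downward induction on $i$, the case $i=r$ being given. Let $f=\Delta^ig$. Call $j$ a *cut* if $f(j)\ne0$ and $f(j)f(j+1)\le0$.

If $[a,a']$ is one of the at most $r-i$ intervals found for $\Delta f$, then $f$ is monotone on $[a,a'+1]$. So $[a,a']$ contains at most one cut, which binary search finds. Divide the domain of $f$ just after each cut. On each resulting interval, once $f$ is nonzero it keeps its sign.

Taking $i=1$ shows that $g$ is monotone on each of at most $r$ intervals covering its domain. To minimize $g$, compare their endpoints. □

**LEMMA 6.** *Let $r$ be even, and suppose that $\Delta^rc$ has constant sign. For integers $n\ge1$ and $B$, let*

$$g(t)=nc(t)+c(B-nt),$$

*defined when $t$ and $B-nt$ lie in $[\ell,u]$. Then $\Delta^rg$ has the same constant sign.*

PROOF. Put $y=B-n(t+r)$. Since $r$ is even, reversing the order of the arguments does not change an $r$-th difference. Hence the $r$-th difference of $t\mapsto c(B-nt)$ is the $r$-th difference of $c$ at $y$ with step $n$. A difference with step $n$ is a sum of $n$ unit differences, so

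$$\Delta^rg(t)=n\Delta^rc(t)+\sum_{e\in\{0,\dots,n-1\}^r}\Delta^rc(y+e_1+\dots+e_r).\qquad\square$$

**THEOREM 2.** *Suppose that $c$ has at most one convex stretch, and that $\Delta^rc$ has a given constant sign for a given even $r\ge2$. Then P can be solved in time polynomial in $r$ and $L$.*

PROOF. We first find $p\le q$ such that $c$ is convex on $[p,q]$ and concave on $[\ell,p]$ and on $[q,u]$. If $r=2$, take $[p,q]=[\ell,u]$ or $p=q=\ell$, according to the sign. If $r\ge4$, Lemma 5 with $i=3$ covers the domain of $\Delta^2c$ by fewer than $r$ intervals on which $\Delta^2c$ is monotone. Binary search then finds the first index $p$ and the last index $q-2$ at which $\Delta^2c>0$. If there is no such index, take $p=q=\ell$. The hypothesis ensures that $c$ is convex on $[p,q]$.

Use the blocks $\{\ell\}$, $[p,q]$ and $\{u\}$, omitting the first if $p=\ell$ and the last if $q=u$, and apply Theorem 1. In a listed problem $\mathrm P(v,J)$ the sizes in the one-point blocks are fixed. Let $n$ be the multiplicity of $[p,q]$. If $n=0$, then $s$ is determined. Otherwise we must minimize $nc(t)+c(B-nt)$ over an interval of values of $t$, for a known $B$. Lemmas 5 and 6 do this. □

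**COROLLARY 1.** *P is solvable in polynomial time in each of the following cases.*

(i) *$\Delta^4c\le0$.*

(ii) *$\Delta^3c$ has constant sign, and so does $\Delta^rc$ for some fixed even $r$.*

(iii) *$c$ is a polynomial of any degree, given by the list of all its coefficients, with at most one convex stretch on $[\ell,u]$. This includes every cubic, and every quartic with negative leading coefficient.*

PROOF. In (i) the function $\Delta^2c$ is concave, and in (ii) it is monotone. Either way $c$ has at most one convex stretch. In (iii), clear denominators and take an even $r$ exceeding the degree. The cubics and quartics mentioned satisfy (i). □

**COROLLARY 2.** *Suppose that $[\ell,u]$ is divided into a fixed number of given disjoint intervals. Suppose that on each of them $c$ is a rational polynomial, given by the list of all its coefficients, and is convex or concave. Then P is solvable in polynomial time if*

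(i) *all pieces but at most one are concave, or*

(ii) *all pieces have degree at most three.*

PROOF. Clear denominators. Take as blocks the pieces that are not concave and the endpoints of the concave pieces. Every bridge with an interior point is then a concave piece. In case (i), each $\mathrm P(v,J)$ of Theorem 1 asks for the minimum of a polynomial in at most one integer variable, which Lemma 5 finds. In case (ii), it asks for the minimum of a cubic over the integer points of a polytope of fixed dimension, which (F4) finds. □

## The Quartic Case

A quartic with positive leading coefficient can be convex, then concave, then convex again. We show that this already makes P hard. The reason is that a partition into three parts can vary along a circle at no cost.

For integers $z_1,z_2,z_3$ with sum zero, put $t=z_2$ and $D=z_3-z_1$. Such triples correspond one-to-one to the integer pairs with $D\equiv t\pmod 2$, by

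$$(z_1,z_2,z_3)=\Big(-\frac{D+t}2,\ t,\ \frac{D-t}2\Big).$$

We have $z_1\le z_2\le z_3$ exactly when $3|t|\le D$. Define

$$G=2(z_1^2+z_2^2+z_3^2)=D^2+3t^2,\qquad \psi(z)=8z^4-4Mz^2,$$

where $M$ is a parameter. Three numbers with sum zero satisfy $2\sum z_i^4=(\sum z_i^2)^2$. Therefore

$$\psi(z_1)+\psi(z_2)+\psi(z_3)=(G-M)^2-M^2.\tag{2}$$

So we must find a lattice point near the circle $G=M$, and the bounds on the sizes select an arc of that circle. The next lemma chooses an arc and a very skew lattice basis in which the arc is almost the parabola $x^2=\alpha+\beta y$.

**LEMMA 7.** *Given positive integers $\alpha,\beta,\gamma$, one can compute in polynomial time positive integers $M,\rho,U,V$ such that the following are equivalent.*

(a) *There is an integer $x$ with $1\le x\le\gamma$ and $x^2\equiv\alpha\pmod\beta$.*

(b) *There are integers $z_1,z_2,z_3\in[-V,U]$ with sum zero and $|G-M|\le\rho^2$.*

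PROOF. Put

$$Y=11(\gamma+1)^2+\alpha,\qquad K=17Y^2,\qquad \rho=2K+1,\qquad H=\rho(\gamma+1),$$

$$T=\lceil\rho^2\beta/4\rceil,\qquad D_0=3\rho T,\qquad M=D_0^2+3T^2+3\rho^2\alpha,$$

$$U=\frac{D_0+T}2-K+Y,\qquad V=\frac{D_0-T}2+(K+1)\gamma+Y.$$

Since $D_0\equiv T\pmod2$ and $T>K$, both $U$ and $V$ are positive integers. As $\rho$ is odd, the triples with sum zero correspond one-to-one to the pairs $(x,y)\in\mathbb Z^2$ by

$$D=D_0+x,\qquad t=-T+\xi,\qquad \xi=\rho x+2y .$$

In these coordinates the inequalities $z_3\le U$ and $z_1\ge-V$ read

$$K(x-1)+y\ge-Y,\qquad (K+1)(x-\gamma)+y\le Y.\tag{3}$$

Expanding $G=D^2+3t^2$ gives

$$G-M=x^2+3\xi^2-12Ty-3\rho^2\alpha\tag{4}$$

and hence

$$G-M=3\rho^2(x^2-\beta y-\alpha)+e,\tag{5}$$

where

$$e=x^2+12\rho xy+12y^2-(12T-3\rho^2\beta)y .$$

Here $0\le12T-3\rho^2\beta\le9$. Thus, whenever $1\le x\le\gamma$ and $|y|\le Y$,

$$|e|\le Y+12\rho Y^2+12Y^2+9Y\le34\rho Y^2<\rho^2.\tag{6}$$

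Suppose that (a) holds, and let $y=(x^2-\alpha)/\beta$. Then $|y|\le Y$, so (3) holds, and (5) and (6) give $|G-M|<\rho^2$. Also $|\xi|\le H\le\rho^2\le4T$, so $3|t|\le15T\le D$. The triple is therefore in nondecreasing order, and (3) places it in $[-V,U]$. This proves (b).

Now suppose that (b) holds. Order the triple, so that $3|t|\le D$ and (3) holds. We first bound $x$ and $\xi$. By (3),

$$x-\xi=-2(Kx+y)\le2(Y-K)\le H,$$

$$x+\xi=2\big((K+1)x+y\big)\le(\rho+1)\gamma+2Y\le H .$$

Hence $x+|\xi|\le H$. If $x\ge0$, this bounds both $|x|$ and $|\xi|$ by $H$. If $x<0$, then $0\le D<D_0$ and $|\xi|\le H+|x|$, so

$$
\begin{aligned}
0\le G-M+3\rho^2\alpha&=x(D+D_0)+3\xi(t-T)\\
&\le-|x|(D+D_0)+(H+|x|)(D+3T)\\
&\le-|x|(D_0-3T)+H(D_0+3T).
\end{aligned}
$$

It follows that $|x|\le H(\rho+1)/(\rho-1)\le 2H$. In both cases $|x|\le2H$ and $|\xi|\le3H$.

Equation (4) now gives

$$3\rho^2|y|\le12T|y|\le\rho^2\big(1+31(\gamma+1)^2+3\alpha\big),$$

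so $|y|\le Y$. Since $K>2Y$, the inequalities (3) force $1\le x\le\gamma$. By (5) and (6), $3\rho^2|x^2-\beta y-\alpha|<2\rho^2$. The integer $x^2-\beta y-\alpha$ is therefore zero, which proves (a). □

**THEOREM 3.** *P is NP-hard for costs of the form $c(j)=8(j-m)^4-4M(j-m)^2$ with $m$ and $M$ in the input, even when every feasible partition has exactly three parts.*

PROOF. Take $M,\rho,U,V$ from Lemma 7. Put

$$m=5\max(U,V),\qquad \ell=m-V,\qquad u=m+U,\qquad b=3m.$$

Then $2u<b<4\ell$. The feasible partitions are thus the triples $m+z_1,m+z_2,m+z_3$ with $z_i\in[-V,U]$ and $\sum z_i=0$. By (2), the optimal value is at most $\rho^4-M^2$ exactly when (b) holds. Now apply (F3). □

This cost has at most two convex pieces and has degree four. Hence neither "one" in Corollary 2(i) nor "three" in Corollary 2(ii) can be increased, unless $\mathsf P=\mathsf{NP}$. The same circle also gives a bound that needs no complexity assumption.

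**THEOREM 4.** *Every deterministic algorithm that solves P for all costs with $\Delta^4c\ge0$ makes $\Omega(\sqrt u)$ evaluations of $c$ on some instances with $L=O(\log u)$.*

PROOF. For a positive integer $\nu$, put

$$R=5\nu^2,\quad w=5\nu,\quad M=R^2,\quad m=5R,\quad \ell=4R,\quad u=6R,\quad b=15R.$$

Every feasible partition has three parts. Let $c_*(m+z)=2w^4\psi(z)$, whose fourth derivative is $384w^4$.

Let $\theta(z)=(w^2-z^2)^4$ for $|z|\le w$, and let $\theta(z)=0$ otherwise. This function has three continuous derivatives, and for $|z|<w$,

$$\theta''''(z)=144w^4-1440w^2z^2+1680z^4\le384w^4 .$$

A fourth difference is an average of the fourth derivative. So for every integer $a$, the cost $c_a(m+z)=c_*(m+z)-\theta(z-a)$ satisfies $\Delta^4c_a\ge0$.

Let $a$ be a multiple of $2w$ in $[0,R/2]$. There are more than $\nu/4$ such values, and the sets $Z_a=\{j:|j-m-a|<w\}$ are disjoint. Take $t=a$, and choose $D\equiv a\pmod 2$ within 1 of $\sqrt{R^2-3a^2}$. Then $|G-M|\le3R$ and $z_i^2\le G/2\le R^2$, so the triple is feasible. By (2), its cost under $c_a$ is at most

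$$2w^4(9R^2-M^2)-w^8<-2w^4M^2,$$

because $w^4=25R^2$. A partition with no part in $Z_a$ costs at least $-2w^4M^2$, and so is not optimal for $c_a$.

Run the algorithm on $c_*$, with a bound $C$ that is valid for all these costs. If it makes fewer than $\nu/4-3$ evaluations, some $Z_a$ contains neither an evaluated size nor a part of the output. The algorithm then returns the same output for $c_a$, and is wrong. □

## The Odd Case

A *sign pattern* $S$ is a finite set of orders $r\ge1$, with one sign $\sigma_r\in\{1,-1\}$ for each. A cost *obeys* $S$ if $\sigma_r\Delta^rc\ge0$ for every $r\in S$.

**LEMMA 8.** *Fix a sign pattern $S$ whose orders are all odd. Every deterministic algorithm that solves P for all costs obeying $S$ makes $\Omega(u)$ evaluations of $c$ on some instances with $L=O(\log u)$.*

PROOF. Let $m=4R$, $\ell=3R$, $u=5R$ and $b=8R$. Every feasible partition consists of two parts $m-z$ and $m+z$.

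Let $c_*(j)=\sum_{r\in S}A_r(j-m)^r$. Choose the integers $A_r$ from the highest order downward so that $\sigma_r\Delta^rc_*\ge2^r$ throughout. This is possible because the term of order $r$ contributes $r!A_r$ to $\Delta^rc_*$ and the lower terms contribute nothing. The $A_r$ need only $O(\log R)$ bits.

All the orders are odd, so every feasible partition has cost zero under $c_*$. Now lower $c_*$ by 1 at a single size $m+z$, where $1\le z\le R$. The new cost still obeys $S$, and $\{m-z,m+z\}$ is its only optimal partition. An algorithm that makes fewer than $R-1$ evaluations on $c_*$ leaves two of these sizes unexamined. Its output is wrong for at least one of the two corresponding costs. □

We can now assemble the classification.

**THEOREM 5.** *Fix a sign pattern $S$, and consider P for the costs that obey $S$. The problem is solvable in polynomial time if*

(i) *$2\in S$, or*

(ii) *$4\in S$ and $\sigma_4=-1$, or*

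(iii) *$S$ contains $3$ and an even order.*

*Suppose that none of these holds. If $3\notin S$, the problem is NP-hard, already for explicitly given quartics. If $3\in S$, every deterministic algorithm needs $\Omega(u)$ evaluations of $c$ on some instances with $L=O(\log u)$.*

PROOF. Cases (i) to (iii) follow from Theorem 2 and Corollary 1. Suppose that none of them holds.

If $3\in S$, then all the orders in $S$ are odd, and Lemma 8 applies.

If $3\notin S$, then $S$ can require only $\Delta^4c\ge0$, signs for orders above four, and a sign for $\Delta c$. The costs of Theorem 3 have $\Delta^4c=192$, and all their higher differences vanish. Either sign for $\Delta c$ is obtained by adding $\Lambda j$ to $c(j)$ for a suitable integer $\Lambda$ of polynomial length. This changes the cost of every partition by the same amount $\Lambda b$. □

The classification is unchanged if the number of parts is prescribed. The interchanges in Lemmas 1 and 3 preserve that number, so it suffices to add one equation to the program of Lemma 2 and to each polytope $Q(m,h,N)$. In the hard instances the number of parts is already forced. This contrasts with the convex and concave cases, where prescribing the number of parts gives a solution in $O(1)$ steps [15].

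We do not know whether every NP-hard pattern also forces exponentially many evaluations. The single condition $\Delta^6c\ge0$ is one case that we have not settled.
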